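# Sparse Representations for Learning in Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic counts and other conserved flows are often inferred from a few sensors by minimum-norm interpolation. Such flows have no useful Fourier basis, because all of them have frequency zero. We show that every network with $m$ edges nevertheless has a linear transform that compresses every flow inferred from $k$ sensors to $k\log^{O(1)}m$ coefficients, at any fixed relative accuracy. The transform depends only on the network, has polylogarithmic condition number, and is computable in polynomial time. If the coefficients must be exactly sparse, the best possible overhead is $2^{(\log m)^{1/2+o(1)}}$, and we prove both the upper and the lower bound. As an application, a convex program turns a noisy estimate of a flow into one as accurate as the best placement of $k$ exact sensors, up to an additive term that is optimal within logarithmic factors.

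## 1 Introduction

We study how to represent the flows that a few sensors can reconstruct. In flow-based semi-supervised learning [11], some edges of a network are measured and the others are filled in by the smallest flow that satisfies conservation. Burudgunte and Silva [6] observed that a few well-placed sensors recover much of the traffic in real road networks. They proposed developing placement methods based on matrix factorization, and identified the missing ingredient as a good basis in which flows are sparse.

The natural candidates fail. Conserved flows form a single eigenspace of the edge Laplacian, so the spectrum does not rank them. They are not sparse on the edges either, since one sensor on a ring determines a flow that occupies the whole ring. A flow inferred from $k$ sensors is a combination of $k$ single-sensor flows, but these can nearly cancel, and finding them is the placement problem itself.

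We therefore ask *whether every network has one stable linear transform under which all flows inferred from few sensors are sparse*. The answer depends on whether sparsity is approximate or exact. Our contributions are the following:

- We construct a transform with polylogarithmic condition number and polylogarithmic overhead in approximate sparsity. It works for all budgets and all placements at once (Theorem 4.1).
- For exact sparsity, we achieve overhead and condition number $2^{O(\sqrt{\log m\log\log m})}$ (Theorem 4.2). We prove that on some networks one of the two must be $2^{\Omega(\sqrt{\log m})}$ (Theorem 3.1).
- We derive a computable bound on the benefit of any $k$ sensors (Corollary 5.1) and a nearly minimax polynomial-time estimator for noisy flows (Theorem 5.1). Neither needs an assumption on the network.

## 2 Related Work

**Dictionaries for Edge Flows.** Hodgelets [17] and topological Slepians [4] are frames for edge flows on a simplicial complex. They have frame bounds, and their sparsity is evaluated experimentally. Hoppe and Schaub [10] learn a set of cycles from observed flows. For piecewise-constant vertex signals, spanning-tree wavelets [19] are provably sparse on every graph. We know of no earlier guarantee of that kind for conserved flows.

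**Sparse Cycle Bases.** Finding sparse bases of null spaces is a classical problem [7]. Every graph has a cycle basis that uses each edge $O(\log^2 n)$ times [8], and in fact $O(\log n)$ times [13]. These results do not control conditioning, and Theorem 3.1 shows that they cannot. The localization theorem for electrical flows [18] bounds the $\ell_1$ norm of single-edge responses on average over the edges. We need a bound for arbitrary combinations on arbitrary edges.

**Sparse Regression.** Fitting a flow with $k$ sensors is a sparse regression problem with an ill-conditioned design. For general designs, the optimal prediction rate is out of reach for polynomial-time estimators with sparse output, under a standard complexity assumption [21]. The closest positive result is due to Kelner, Koehler, Meka and Rohatgi [12]. They construct a sparsity-preserving change of basis when the dependency graph has small treewidth, and show that preconditioning can fail otherwise. Our designs are more special, but the graph is arbitrary.

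**Oblivious Routing.** We use two decompositions due to Räcke [15, 16], together with matrix multiplicative weights [3]. The balancing of scales in Theorem 4.2 is in the style of [1]. The factor of two that drives our lower bound is familiar from two-phase routing [20].

## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a connected loopless multigraph with $n$ vertices, $m$ arbitrarily oriented edges and incidence matrix $B$. The conserved flows, or *circulations*, form the space $\mathcal C=\ker B$, and $P$ is the orthogonal projection onto it. Paths and cycles are identified with their signed indicator vectors.

A *vector circulation* is a matrix $F$ whose columns are circulations. Its row $F_e$ is the vector carried by edge $e$. Matrices carry the Frobenius norm and inner product. We write $\tilde O(\cdot)$ to hide factors $\log^{O(1)}m$, and assume that $m$ exceeds a suitable constant. Algorithms are randomized and use real arithmetic, including spectral decompositions.

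### 3.2 Sparse Representation Problem

#### 3.2.1 Prediction

Given $f\in\mathcal C$ and sensors $S\subseteq E$, the prediction $\hat f(S)$ is the circulation of least norm that agrees with $f$ on $S$. Let
$$\mathcal C_S=\{Px:\operatorname{supp}x\subseteq S\}.$$
The orthogonal complement of $\mathcal C_S$ in $\mathcal C$ consists of the circulations that vanish on $S$. Hence $\hat f(S)$ is the projection of $f$ onto $\mathcal C_S$. We call $g$ a *$k$-sensor flow* if $g\in\mathcal C_S$ for some $|S|\le k$, and put
$$\mathrm{OPT}_k(f)=\min_{|S|\le k}\|f-\hat f(S)\|^2 .$$

This is the limit $\lambda\to0$ of the predictor in [6, 11], which minimizes $\|B\hat f\|^2+\lambda^2\|\hat f\|^2$. It also covers that predictor for arbitrary $f\in\mathbb R^E$ when $\lambda^{-2}$ is an integer. To see this, join each vertex to one new vertex by a path of $\lambda^{-2}$ edges. Then $f$ extends uniquely to a circulation of squared norm $\|f\|^2+\lambda^{-2}\|Bf\|^2$. Our results apply in that norm, with $m+n\lambda^{-2}$ in place of $m$.

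#### 3.2.2 Representation

**Definition 1.** A matrix $Z$ with columns $z_a\in\mathcal C$ is a *$K$-frame* if
$$\|g\|^2\le\|Z^\top g\|^2\le K\|g\|^2\qquad\text{for all }g\in\mathcal C.$$
Its *overlap* is the largest number of columns that are nonzero on one edge.

Every linear transform of $\mathcal C$ has the form $g\mapsto Z^\top g$ with columns in $\mathcal C$, so the definition only asks for stability. A flow is recovered from its coefficients by $g=DZ^\top g$, where $D=(ZZ^\top)^+Z$ has operator norm at most $1$.

Since $Z^\top Px=Z^\top x$, the overlap is at most $K$ if and only if, for every $k$, every $k$-sensor flow has at most $Kk$ nonzero coefficients.

### 3.3 Lower Bound

We first show that exact sparsity is impossible with polylogarithmic parameters.

**Theorem 3.1.** *There are arbitrarily large simple graphs that have no $K$-frame of overlap at most $K$ for any $K\le2^{\sqrt{\log_2m}/18}$.*

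*Proof.* Let $d$ be large, and put $q=2^{4d}$ and $K=2^{d/5}$.

*The network.* A block of order $j$ has $q^j$ *ports*, named by the polynomials of degree less than $j$ over $\mathbb F_q$. A block of order $1$ is one vertex, which serves as all of its ports.

For $j\ge2$, the ports are distinct new vertices, and the block has $q^2$ child blocks of order $j-1$, indexed by $\mathbb F_q^2$. For each $x\in\mathbb F_q$, a *link* goes from port $p$ to the port $(p(X)-p(x))/(X-x)$ of the child $(x,p(x))$. Each port of each child receives exactly one link.

Take one block of order $d$, and add a vertex with a link to each of its ports. Blocks of order $d-i$, and the links entering them, have *level* $i$. There are $q^{d+i}$ links of level $i$, and we make each a path of $q^i$ edges. Then $m\le q^{3d}=2^{12d^2}$, so $K\ge2^{\sqrt{\log_2m}/18}$. A circulation has one value on each link, and its values on the links entering any block sum to zero.

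*Step 1: every level-0 edge $e$ has $P_{ee}\ge1/(6d)$.* Let $b$ be a zero-sum inflow at the ports of a block of order at least $2$. For a uniformly random port $p$, the values $p(x)$ are pairwise independent. The functions $b_x=\mathbb E[b\mid p(x)]$ and $b_\perp=b-\sum_xb_x$ are therefore mutually orthogonal. On the link $(p,x)$ send
$$\frac{b_\perp(p)}q+\sum_{x'\ne x}\frac{b_{x'}(p)}{q-1}.$$
These values sum to $b(p)$ at port $p$ and to zero at each child. Their squares sum to at most $\|b\|^2/(q-1)$.

Repeating this at every level extends any zero-sum $b$ at level $0$ to a circulation $z$ with
$$\|z\|^2\le\sum_{i<d}\Big(\frac q{q-1}\Big)^i\|b\|^2\le3d\|b\|^2 .$$
Take $b=1_e-1_{e'}$ and use $P_{ee}\ge z(e)^2/\|z\|^2$.

*Step 2: a narrow column.* Suppose $Z$ is a $K$-frame of overlap at most $K$. The lower frame bound for $P1_e$ gives $\sum_az_a(e)^2\ge1/(6d)\ge1/K$ on each level-0 edge. So each such edge has a column with $|z_a(e)|\ge1/K$. Every column has $\|z_a\|^2\le K$, so at least $q^d/K^3$ columns arise in this way.

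Let $n_i(a)$ count the level-$i$ links on which $z_a$ is nonzero. The overlap bound gives $\sum_a\sum_iq^{-i}n_i(a)\le dKq^d$. Hence one of these columns has $n_i(a)\le dK^4q^i\le K^5q^i$ for all $i$.

Put $z=Kz_a$, and define the *mass* of a set of links as the sum of $|z|$ over it. The squared values of $z$ on level-$i$ links sum to at most $K^3q^{-i}$. By Cauchy–Schwarz,
$$\text{any set of at most }\eta K^5q^i\text{ level-}i\text{ links has mass at most }\sqrt\eta\,K^4. \tag{1}$$

*Step 3: the mass doubles at each level.* Let $s=32K^8$. Call a port *active* if $z$ is nonzero on its entering link, and call a block *thin* if it has at most $s$ active ports. Let $M_i$ be the mass of the links entering thin blocks of level $i$. The top block is thin, so $M_0\ge1$.

For $i\le d-2$, consider the links leaving active ports of thin level-$i$ blocks. By conservation, their mass is at least $M_i$. We discard two groups of them.

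1. Discard a link if another active port has a link to the same child. Distinct polynomials agree at fewer than $d$ points, so this removes at most $sdK^5q^i$ links. The remaining links enter distinct children.
2. Discard the remaining links whose child is not thin. This removes at most $K^5q^{i+1}/s$ links.

For large $d$ we have $sd/q+1/s\le2/s$, so by (1) the discarded mass is at most $1/4$. Each surviving link enters its own thin child. The inflow of that child sums to zero, so the mass entering it is at least twice the mass of the link. Thus $M_{i+1}\ge2(M_i-1/4)$.

It follows that $M_{d-1}>2^{d-2}$. But (1) with $\eta=1$ gives $M_{d-1}\le K^4=2^{4d/5}$, a contradiction. ∎

### 3.4 Submodularity

The *benefit* of a sensor set is $\|f\|^2-\|f-\hat f(S)\|^2$. It is known not to be submodular [6], and it can be far from submodular even for conserved flows.

Join two vertices by two parallel edges and by $r$ paths of $r^2$ edges each. Let $f$ send one unit evenly along the two edges and return it evenly along the paths. The two edges together have benefit $\|f\|^2>r=\Omega(m^{1/3})$. Yet every single edge has benefit $f_e^2/P_{ee}\le2$. Corollary 5.1 shows that this gap becomes polylogarithmic once single edges are replaced by the atoms of our representation.

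## 4 Methods

**Theorem 4.1 (approximate sparsity).** *For every network, one can compute in polynomial time a $K$-frame $Z$ with $K=\log^{O(1)}m$ and at most $Km$ columns, such that for every $k$ and every $k$-sensor flow $g$,*
$$\|Z^\top g\|_1\le K\sqrt k\,\|g\|.$$
*In particular, the $s$ largest coefficients reconstruct $g$ with squared error at most $K^2k\|g\|^2/s$.*

**Theorem 4.2 (exact sparsity).** *For every network, one can compute in polynomial time a $K$-frame of overlap at most $K$, where $K=2^{O(\sqrt{\log m\log\log m})}$.*

### 4.1 Bundles

To get around Theorem 3.1, we let each column be the mean of a random circulation and measure overlap in expectation.

**Definition 2.** A *bundle* is a random circulation $\zeta_a$ with polynomially many outcomes. We write $z_a=\mathbb E\zeta_a$. A family of bundles has *load* at most $\Delta$ if, for all $g\in\mathbb R^E$ and $e\in E$,
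$$\sum_a\mathbb E\langle\zeta_a,g\rangle^2\le\Delta\|g\|^2\qquad\text{and}\qquad\sum_a\Pr[\zeta_a(e)\ne0]\le\Delta .$$

For such a family, any $S\subseteq E$ and any $h\in\mathbb R^E$, Cauchy–Schwarz and a union bound give
$$\sum_a\mathbb E\big[\,|\langle\zeta_a,h\rangle|\cdot 1\{\zeta_a|_S\ne0\}\big]\le\Delta\sqrt{|S|}\,\|h\|. \tag{2}$$

The next lemma reduces the construction of a frame to capturing a small part of one vector circulation.

**Lemma 4.1.** *Suppose that for every vector circulation $F$ with $\|F\|^2=m$ we can find a family of load at most $\Delta$ with*
$$\sum_a\|F^\top z_a\|^2\ge m/\Delta. \tag{3}$$
*Let $T=\lceil2\Delta^2(1+\ln m)\rceil$. Then we can find $T$ such families whose union has load at most $T\Delta$ and whose means form a $T\Delta$-frame.*

*Proof.* We may assume $\mathcal C\ne0$. All operators below act on $\mathcal C$. Start with $U_0=0$.

In round $t$, let $X_t=e^{-U_t}/\operatorname{tr}e^{-U_t}$. Apply the hypothesis to $F=\sqrt m\,X_t^{1/2}$, extended by zero on $\mathcal C^\perp$. Put $M_t=\Delta^{-1}\sum_az_az_a^\top$ and $U_{t+1}=U_t+M_t$.

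Jensen's inequality gives $0\preceq M_t\preceq I$, and (3) gives $\operatorname{tr}(X_tM_t)\ge\Delta^{-2}$. By the Golden–Thompson inequality and $e^{-M_t}\preceq I-M_t/2$,
$$\operatorname{tr}e^{-U_{t+1}}\le\Big(1-\frac1{2\Delta^2}\Big)\operatorname{tr}e^{-U_t}.$$
Thus $\operatorname{tr}e^{-U_T}\le1/e$, so $U_T\succeq I$. This gives the lower frame bound. Loads add under unions, and the load bound gives the upper frame bound. ∎

### 4.2 Cycle Selection and Coarsening

All auxiliary multigraphs below have vertex set $V$, at most $m^2$ edges, and capacities between $1$ and $m^{O(1)}$. We use two known results.

**Fact A** ([16]; for spanning trees, [2, §4.5]). One can compute in polynomial time a distribution over spanning forests under which each edge lies in $\tilde O(1)$ fundamental cycles in expectation.

By sampling, we may take this distribution to be uniform on a list of polynomial length.

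**Fact B** ([15]; in polynomial time, [5, 9]). A connected multigraph with capacities $c$ has an efficiently computable rooted tree of vertex sets, of depth $O(\log m)$. The root is the whole vertex set, children partition their parent, and leaves are singletons. Suppose a collection of pairwise demands puts total demand at most $c(\partial A)$ across each set $A$ of the tree. Then it can be routed fractionally with total flow $\tilde O(c_e)$ on each edge $e$.

Fix $\alpha=\log^Cm$ for a sufficiently large constant $C$. The first tool is effective when all edges carry vectors of comparable size.

**Lemma 4.2 (cycle selection).** *Let $Q$ be a vector circulation on a multigraph $H$ with $\|Q_h\|\le W$ on every edge, and let $Y$ be any matrix of the same shape. One can find at most $|E(H)|$ cycles $C_a$, with each edge in at most $\alpha$ of them, such that*
$$\sum_a\|Y^\top C_a\|\ge\frac{\langle Y,Q\rangle}{4W}.$$

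*Proof.* For each edge $h$, draw a forest independently from Fact A. Let $C_h$ be the fundamental cycle of $h$, or zero if $h$ belongs to its forest.

With one common forest we would have $Q=\sum_hC_hQ_h^\top$. By linearity, this identity holds in expectation for independent forests. Hence
$$\mu:=\mathbb E\sum_h\|Y^\top C_h\|\ge\langle Y,Q\rangle/W.$$

Delete every cycle that has an edge lying in more than $\alpha$ of the cycles. Conditioned on $C_h$, Chernoff and union bounds show that $C_h$ survives with probability at least $1/2$. So the surviving sum has mean at least $\mu/2$. It never exceeds $\mu$ times the length of the list of forests, so polynomially many trials find a value of at least $\mu/4$. ∎

The second tool replaces all edges below a given size by virtual edges of that size.

**Lemma 4.3 (coarsening).** *Let $F$ be a vector circulation on a multigraph $H$ with capacities $w_e\ge\|F_e\|$, and let $W\ge1$. Call $e$ heavy if $w_e\ge W$ and light otherwise. The light edges can be replaced by at most $\alpha|E(H)|$ virtual edges, each carrying a vector of norm at most $W$, so that together with the values of $F$ on heavy edges we have a vector circulation.*

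*Moreover, each virtual edge $h$ has a number $\ell_h$ and a random path $p_h$ in $H$ between its endpoints. The path always satisfies $\sum_{e\in p_h}w_e\le\ell_h$, and*
$$W\sum_h\Pr[e\in p_h]\le\alpha\min(w_e,W)\ \text{ for all }e,\qquad W\sum_h\ell_h\le\alpha\sum_ew_e^2. \tag{4}$$

*Proof.* Work in one connected component, with capacities $c_e=\min(w_e,W)$. For a vertex set $A$, let $b(A)$ be the net vector that light edges carry out of $A$. Then $\|b(A)\|\le c(\partial A)$. If $b(A)\ne0$, conservation forces a heavy edge to cross $\partial A$, so $c(\partial A)\ge W$. Therefore $t_A=\lceil2\|b(A)\|/W\rceil$ always satisfies
$$Wt_A\le3c(\partial A). \tag{5}$$

*Tokens.* Going up the tree of Fact B, we give each set $A$ exactly $t_A$ tokens. Each sits at a vertex of $A$ and is worth $b(A)/t_A$, a vector of norm at most $W/2$.

A leaf creates its own tokens. An internal set $A$ pools the tokens of its children, and by the triangle inequality their number $t$ is at least $t_A$. It keeps any $t_A$ of them, resets their worth to $b(A)/t_A$, and retires the others with worth zero. Each pooled token now has a surplus, its old worth minus its new worth. The surpluses have norm at most $W$ and sum to zero.

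*Virtual edges.* If $t\ge2$, take a hypercube with between $t$ and $2t$ corners. Place one or two corners at each pooled token. Give the token's surplus to one of them, and zero to the other if there is one.

Average the values along each coordinate of the cube in turn. All values keep norm at most $W$ and end at zero. Each cube edge is used once, to carry half the difference of two values. The cube edges, with loops omitted, are the virtual edges.

The root keeps no tokens. So the virtual edges carry a net vector $b(\{v\})$ out of each vertex $v$, exactly as the light edges did. By (5), at most $6|E(H)|$ tokens are created. Each meets $O(\log^2m)$ virtual edges, which gives the claimed count.

*Paths.* Give each virtual edge demand $W$. A virtual edge that crosses a tree set $A$ was created at a proper ancestor of $A$, so it meets one of the $t_A$ tokens kept by $A$. By (5), the demand across $A$ is $O(\log^2m)\,c(\partial A)$.

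Fact B and linear programming now give random paths, each with polynomially many outcomes, such that $W\sum_h\Pr[e\in p_h]\le\alpha c_e/2$. Let $\ell_h$ be twice the expected value of $\sum_{e\in p_h}w_e$. This gives the second bound in (4). Finally, condition $p_h$ on $\sum_{e\in p_h}w_e\le\ell_h$. By Markov's inequality this at most doubles each probability, which gives the first bound. ∎

For the rest of this section, fix a vector circulation $F$ on $G$ with $\|F\|^2=m$, and put $w_e=\max(1,\|F_e\|)$. Then $1\le w_e\le\sqrt m$ and $\sum_ew_e^2\le2m$.

### 4.3 Direct Construction

We coarsen the original network separately at each dyadic scale, so that the losses at different scales do not multiply.

*Proof of Theorem 4.1.* Let $J=\lfloor\log_2\sqrt m\rfloor+1$. Put $F^{(0)}=F$ and $F^{(J)}=0$. For $0<j<J$, let $F^{(j)}$ be the result of Lemma 4.3 applied to $G$, $w$ and $F$ at scale $2^j$.

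For an edge $e$ of $G$, set $p_e=e$ and $\ell_e=w_e$. Let $\Phi$ be the linear map that sends each original or virtual edge $h$ to $\mathbb Ep_h$. Then
$$F=\sum_{j<J}\Phi\big(F^{(j)}-F^{(j+1)}\big).$$
Choose $j$ such that $Q=F^{(j)}-F^{(j+1)}$ satisfies $\langle F,\Phi Q\rangle\ge m/J$, and put $W=2^j$.

The vector circulation $Q$ lives on a multigraph $H$ with $\tilde O(m)$ edges. These are the original edges with $W\le w_e<2W$ and the virtual edges of the two scales. We have $\|Q_h\|\le2W$, and (4) gives
$$W\sum_{h\in H}\Pr[e\in p_h]\le3\alpha\min(w_e,W),\qquad W\sum_{h\in H}\ell_h\le6\alpha m. \tag{6}$$

Apply Lemma 4.2 to $Q$ with $Y=\Phi^\top F$. For each resulting cycle define
$$L_a=\sum_{h\in C_a}\ell_h,\qquad\zeta_a=\sqrt{W/L_a}\ \sum_{h\in C_a}C_a(h)\,p_h .$$
Every outcome is a multiple of a closed walk in $G$, hence a circulation. We draw all the paths using one uniform random number, so there are polynomially many outcomes.

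*Load.* By Cauchy–Schwarz and the definition of $L_a$,
$$\langle\zeta_a,g\rangle^2\le W\sum_{h\in C_a}\sum_{e\in p_h}g_e^2/w_e .$$
Each $h$ lies in at most $\alpha$ cycles. Using $\min(w_e,W)\le w_e$ in (6) gives $\sum_a\mathbb E\langle\zeta_a,g\rangle^2\le3\alpha^2\|g\|^2$. Using $\min(w_e,W)\le W$ gives $\sum_a\Pr[\zeta_a(e)\ne0]\le3\alpha^2$.

*Condition (3).* Lemma 4.2 and (6) give
$$\sum_a\sqrt{WL_a}\,\|F^\top z_a\|=W\sum_a\|F^\top\Phi C_a\|\ge\frac m{8J},\qquad\sum_aWL_a\le6\alpha^2m.$$
By Cauchy–Schwarz, $\sum_a\|F^\top z_a\|^2\ge m/(384\alpha^2J^2)$.

Lemma 4.1 therefore applies with $\Delta=\tilde O(1)$. For some $K=\tilde O(1)$, it yields at most $Km$ bundles, of load at most $K$, whose means form a $K$-frame $Z$.

*Sparsity.* Let $g\in\mathcal C_S$. Any outcome of $\zeta_a$ that vanishes on $S$ is orthogonal to $g$. So (2) gives
$$\|Z^\top g\|_1\le\sum_a\mathbb E|\langle\zeta_a,g\rangle|\le K\sqrt{|S|}\,\|g\|.$$
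Outside the $s$ largest, every coefficient is at most $\|Z^\top g\|_1/s$ in absolute value. The squares of those coefficients thus sum to at most $\|Z^\top g\|_1^2/s$. Since $D$ is a contraction, the last claim follows. ∎

### 4.4 Recursive Construction

Exact sparsity needs deterministic bundles. Replacing a random path at scale $W$ by $W$ samples could cause overlap $W$. We instead route each scale through the previous one, which limits the number of samples at each step.

*Proof of Theorem 4.2.* Let $R=2^{\lceil\sqrt{\log m\log\log m}\rceil}$ and $J=\lfloor\log_R\sqrt m\rfloor+1$. Start with $G_0=G$ and $F^{(0)}=F$.

For $i+1<J$, obtain $G_{i+1}$ and $F^{(i+1)}$ by applying Lemma 4.3 to $G_i$ and $F^{(i)}$ at scale $R^{i+1}$. Give the new virtual edges capacity $R^{i+1}$. Let $G_J$ be empty. The graph $G_i$ has at most $(2\alpha)^im\le m^2$ edges, all of capacity at least $R^i$.

Define a linear map $\Psi_i$ from flows on $G_{i+1}$ to flows on $G_i$. It fixes the heavy edges, and sends each new virtual edge $h$ to the average of $R$ independent samples of $p_h$. By (4) and a Chernoff bound, we can choose the samples so that each edge $e$ of $G_i$ lies on at most
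$$2\alpha\min(w_e/R^i,R) \tag{7}$$
sampled paths.

The map $\Psi_i$ preserves divergences, so $Q^{(i)}=F^{(i)}-\Psi_iF^{(i+1)}$ is a vector circulation on $G_i$. The original values on heavy edges cancel, and (7) gives $\|Q^{(i)}_e\|\le3\alpha R^{i+1}$.

With $\Phi_j=\Psi_0\cdots\Psi_{j-1}$ we have $F=\sum_{j<J}\Phi_jQ^{(j)}$. Choose $j$ with $\langle F,\Phi_jQ^{(j)}\rangle\ge m/J$. Lemma 4.2 gives cycles $C_a$ in $G_j$ such that the circulations $y_a=R^j\Phi_jC_a$ satisfy
$$\sum_a\|F^\top y_a\|\ge\frac m{12\alpha RJ}. \tag{8}$$

Let $y_a^{(i)}=R^j\Psi_i\cdots\Psi_{j-1}C_a$ and $\Lambda_i=(3\alpha)^{j-i+1}$. We claim that every edge $e$ of $G_i$ satisfies
$$\sum_a|y_a^{(i)}(e)|\le\Lambda_iw_e,\qquad\#\{a:y_a^{(i)}(e)\ne0\}\le\Lambda_i\min(w_e/R^i,R). \tag{9}$$
This is clear for $i=j$. Assume it for $i+1$.

A new virtual edge of $G_{i+1}$ has capacity exactly $R^{i+1}$. So each sampled path through $e$ contributes at most $\Lambda_{i+1}R^i$ to the sum and $\Lambda_{i+1}$ to the count. If $e$ is heavy, its own copy in $G_{i+1}$ contributes at most $\Lambda_{i+1}w_e$ to the sum and $\Lambda_{i+1}R$ to the count, and in that case $\min(w_e/R^i,R)=R$. Adding these contributions with (7) proves (9).

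By (9) at $i=0$, the $y_a$ have overlap at most $\Lambda_0R$, and $\sum_a\|y_a\|^2\le2\Lambda_0^2m$. For each nonzero $y_a$, take the deterministic bundle $z_a=y_a/\|y_a\|$. Since $\langle z_a,g\rangle^2\le\sum_{e\in\operatorname{supp}z_a}g_e^2$, the load is at most $\Lambda_0R$. By (8) and Cauchy–Schwarz,
$$\sum_a\|F^\top z_a\|^2\ge\frac m{288(\alpha RJ\Lambda_0)^2}.$$
Finally, $\Lambda_0\le(3\alpha)^J=2^{O(\sqrt{\log m\log\log m})}$. Lemma 4.1 completes the proof, because the overlap of a deterministic family is at most its load. ∎

## 5 Consequences for Sensor Placement

Throughout this section, $K$, $Z$ and the bundles $\zeta_a$ are those constructed for Theorem 4.1. The *atoms* $d_a$ are the columns of $D$, and each has norm at most $1$.

### 5.1 Fully-Observed Flows

For a submodular objective, the benefit of $k$ sensors is at most the sum of the $k$ largest individual benefits. The atoms restore this bound up to a polylogarithmic factor.

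**Corollary 5.1.** *Let $f\in\mathcal C$ and $k\ge1$, and let $\Gamma_k$ be the sum of the $k$ largest numbers $\langle d_a,f\rangle^2$. Then $\|f\|^2-\mathrm{OPT}_k(f)\le4K^2\Gamma_k$.*

*Proof.* Let $g=\hat f(S)$ with $|S|\le k$. The benefit of $S$ is
$$\|g\|^2=\langle f,g\rangle=\langle D^\top f,Z^\top g\rangle.$$
The $k$ largest entries of $D^\top f$ contribute at most $\sqrt{\Gamma_kK}\,\|g\|$. Every other entry is at most $\sqrt{\Gamma_k/k}$ in absolute value, so by Theorem 4.1 the rest contribute at most $K\sqrt{\Gamma_k}\,\|g\|$. Hence $\|g\|\le2K\sqrt{\Gamma_k}$. ∎

One matrix–vector product and one sort thus bound the benefit of all placements, for all budgets.

### 5.2 Noisy Flows

As in the noisy setting of [6], suppose we only know $\tilde f=f+\sigma\xi$, where $f\in\mathcal C$ and $\xi$ is standard Gaussian. For a failure probability $\delta$, put $\tau=\sigma\sqrt{2\ln(2Km/\delta)}$ and
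$$N(g)=\sum_a\mathbb E|\langle\zeta_a,g\rangle|,\qquad\hat g=\arg\min_{g\in\mathcal C}\ \|\tilde f-g\|^2+2\tau N(g).$$
This is a convex quadratic program of polynomial size. It does not depend on $k$.

**Theorem 5.1.** *On every network, with probability at least $1-\delta$,*
$$\|\hat g-f\|^2\le\min_{k\ge0}\Big\{\mathrm{OPT}_k(f)+8K^2\sigma^2k\ln(2Km/\delta)\Big\}.$$

*Proof.* We follow the argument for sharp oracle inequalities in [14], with (2) in place of an assumption on the design.

With probability at least $1-\delta$, every atom has $|\langle\sigma\xi,d_a\rangle|\le\tau$. Then every $h\in\mathcal C$ satisfies
$$\langle\sigma\xi,h\rangle\le\tau\|Z^\top h\|_1\le\tau N(h).$$

Let $|S|\le k$, $g=\hat f(S)$ and $h=\hat g-g$. Optimality of $\hat g$ gives $\langle\hat g-\tilde f,h\rangle\le\tau(N(g)-N(\hat g))$. Therefore
$$\langle\hat g-f,h\rangle\le\tau\big(N(h)+N(g)-N(g+h)\big).$$
An outcome $\zeta$ that vanishes on $S$ is orthogonal to $g$ and contributes zero to the bracket. Any other outcome contributes at most $2|\langle\zeta,h\rangle|$. By (2), the right side is at most $2\tau K\sqrt k\,\|h\|$. Hence
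$$\|\hat g-f\|^2-\|g-f\|^2=2\langle\hat g-f,h\rangle-\|h\|^2\le4\tau^2K^2k.$$
Minimize over $S$ and $k$. ∎

The additive term is optimal up to logarithmic factors. For $k\le\dim\mathcal C$, the $k$-sensor flows contain a $k$-dimensional subspace, on which every estimator has worst-case expected squared error at least $\sigma^2k$.

The theorem also reduces placement from noisy estimates to placement from known flows. For a fixed $S$, the norm of the prediction error is 1-Lipschitz in the flow. So any set whose squared error for $\hat g$ is at most $\rho\,\mathrm{OPT}_k(\hat g)$, with $\rho\ge1$, has squared error at most
$$9\rho\big(\mathrm{OPT}_k(f)+4\tau^2K^2k\big)$$
for $f$. Applied to $P\tilde f$, the same argument would pay a term of order $\sigma^2\dim\mathcal C$.

## 6 Conclusion and Future Work

Every network has a stable linear transform that compresses all flows inferred from few sensors. The overhead is polylogarithmic for approximate sparsity, and $2^{(\log m)^{1/2+o(1)}}$ in the worst case for exact sparsity.

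Our frames are overcomplete, and we have not optimized the powers of $\log m$. They bound the value of a placement and remove noise before placement, but they do not themselves select sensors. We leave open whether Theorem 4.1 holds with an orthonormal basis, whether the frames can be built in nearly linear time, and whether the factor $\sqrt{\log\log m}$ in Theorem 4.2 is necessary.
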